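\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Lz}{\mathcal{L}_0}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Convex Extension of the $\ell_0$ Pseudonorm\\
from the Euclidean Sphere with Barrier Parameter Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm of a vector of $\RR^d$ is the size of its support.
Using the Capra conjugacy, Chancelier and De Lara showed that it agrees, on the
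Euclidean unit sphere and at the origin, with a convex lower semicontinuous (lsc)
function~$\Lz$. We determine how far such a function can be simplified, as
measured by the least parameter of a self-concordant barrier for its epigraph.
For $d\ge2$, the function $\Lz$ needs the parameter $d+1$, the worst possible
value. We exhibit another such function, rational inside the ball, whose
parameter is~$2$ in every dimension, and we prove that $2$ is optimal.
We also obtain convex extensions with a barrier of parameter~$2$ for the rank on
the Frobenius sphere, by an explicit formula, and for every lsc function from the
Euclidean sphere to $(-\infty,+\infty]$, by a series.
The price is paid inside the ball: for $1\le\alpha\le d$, the least parameter of
an extension of $\ell_0$ that stays above $\Lz/\alpha$ is $d/\alpha$, up to
absolute constant factors.
\end{abstract}

\section{Introduction}

For $x\in\RR^d$, the \emph{$\ell_0$ pseudonorm} $\ell_0(x)$ is the number of
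indices $i$ with $x_i\neq0$. Although this function is integer valued and
discontinuous, Chancelier and De Lara \cite{CDL19} proved that it equals its
biconjugate for the Capra (constant along primal rays) coupling. They deduced that
its restriction to the Euclidean unit sphere extends to a convex lower
semicontinuous (lsc) function~$\Lz$. Later works give variational expressions for
$\Lz$ \cite{CDLhidden}, treat other norms under the name of \emph{convex
factorization} \cite{CDLfactor}, study convex lower approximations on unit balls
\cite{BCDL}, and use $\Lz$ in convex programs that bound sparse optimization
problems from below \cite{CDLcond}. The function $\Lz$ is the greatest convex
extension that vanishes at the origin, but it is not the only one.

We ask how simple a convex extension can be. Our measure is the \emph{barrier
parameter} of the epigraph, whose square root governs the standard bound on the
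number of Newton steps of interior point methods \cite{NN94}. Let $d\ge2$. We show
that the parameter of $\Lz$ is $d+1$. One might expect the $d-1$ nested jumps of
$\ell_0$ on the sphere to force a parameter of this order on every extension.
They do not. The function
\[
R(x)=\sum_{i=1}^d\frac{x_i^2}{x_i^2+1-\norm{x}^2}
\qquad(\norm{x}\le1,\ \text{with } 0/0=0)
\]
is convex, agrees with $\ell_0$ on the sphere, and has parameter~$2$, which no
extension improves. We also determine what happens between the two extremes: for
$1\le\alpha\le d$, the least parameter of an extension that vanishes at the origin
and stays above $\Lz/\alpha$ lies between $d/(12\alpha)$ and $9d/\alpha$.
We know of no earlier study of the barrier parameters of these extensions.
The tools that we borrow, chiefly from \cite{NN94,FS,HSF,BCLL}, are credited where
they are used.

Sect.~\ref{sec:two} recalls facts on self-concordant barriers, then builds convex
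extensions with a barrier of parameter~$2$, first for the rank and next for an
arbitrary lsc function on the Euclidean sphere.
Sect.~\ref{sec:l0} contains the lower and upper bounds for $\ell_0$, and their
counterpart for its level sets. The two general lower bounds on which it relies
are proved in Appendix~\ref{app}.

\section{Convex extensions with a barrier of parameter two}
\label{sec:two}

We fix the vocabulary in \S\ref{ss:background}, introduce a family of matrix
fractions in \S\ref{ss:fractions}, and compute their boundary values in
\S\ref{ss:extensions}. Throughout, $\norm{\cdot}$ is the Euclidean norm, $B$ is the
closed unit ball of $\RR^d$ and $S$ is the unit sphere. Convex functions take their
values in $(-\infty,+\infty]$.

\subsection{Background on self-concordant barriers}
\label{ss:background}

We write $D^k\Phi(x)[v]$ for the $k$th derivative of $t\mapsto\Phi(x+tv)$ at $t=0$.

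\begin{definition}
Let $Q\subset\RR^N$ be closed and convex, with nonempty interior.
A \emph{$\nu$-barrier} for $Q$ is a convex $C^3$ function $\Phi$ on $\inte Q$ that
tends to $+\infty$ at every boundary point and satisfies, with
$\norm{v}_x=(D^2\Phi(x)[v])^{1/2}$,
\[
|D^3\Phi(x)[v]|\le2\norm{v}_x^3,\qquad |D\Phi(x)[v]|\le\sqrt\nu\,\norm{v}_x,
\qquad\forall x\in\inte Q,\ \forall v\in\RR^N .
\]
The \emph{barrier parameter} $\vartheta(Q)$ is the infimum of all such $\nu$.
For a convex lsc function $F$ whose domain has nonempty interior, we set
$\vartheta(F)=\vartheta(\epi F)$.
\end{definition}

We use the following known facts. The first four are in
\cite[Chapters 2 and 5]{NN94} and \cite[Chapter 5]{Nes18}, and the last one is the
theorem of Lee and Yue \cite{LY}.
\begin{itemize}
\item[(F1)] Let $\Phi$ be a $\nu$-barrier for $Q$, $x\in\inte Q$, $z\in Q$ and
$0\le t<1$. Then
\begin{subequations}
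\begin{align}
\norm{v}_x<1&\ \Rightarrow\ x+v\in\inte Q, \label{eq:dikin}\\
\ps{\nabla\Phi(x)}{z-x}&\le\nu, \label{eq:semi}\\
\norm{z-x}_{x+t(z-x)}&\ge\frac{\norm{z-x}_x}{1+t\norm{z-x}_x}. \label{eq:hess}
\end{align}
\end{subequations}
\item[(F2)] Composing a $\nu$-barrier for $Q$ with an affine map whose range meets
$\inte Q$ gives a $\nu$-barrier for the preimage of $Q$. If finitely many sets have
a common interior point, a sum of $\nu_i$-barriers for them is a
$(\sum_i\nu_i)$-barrier for their intersection.
\item[(F3)] If $Q$ contains no line and $\pi$ is a coordinate projection whose
fibers in $Q$ are bounded, then $\vartheta(\pi Q)\le\vartheta(Q)$.
\item[(F4)] The function $-\log(1-\norm{x}^2)$ is a $1$-barrier for $B$, and
$-\log(r^2-\norm{x}^2)$ is a $2$-barrier for the cone $\{(x,r):\norm{x}\le r\}$.
\item[(F5)] If $Q\subset\RR^N$ contains no line, then $\vartheta(Q)\le N$.
\end{itemize}

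The next notion is due to Nesterov and Nemirovski \cite[\S5.1]{NN94}. We only need
it for the ball.

\begin{definition}
A function $f:\inte B\to\RR$ is \emph{compatible} if it is convex, of class $C^3$,
and
\begin{equation}
|D^3f(x)[v]|\le3D^2f(x)[v]\quad\text{whenever } x\in\inte B\text{ and }x\pm v\in B .
\label{eq:compatible}
\end{equation}
\end{definition}

A sum of compatible functions is compatible, however many terms it has. This is
the reason why the dimension will disappear. The following result is a special case
of \cite[Theorem 5.4.4]{Nes18}, and we recall its short proof.

\begin{proposition}
\label{pr:barrier}
Let $F$ be convex and lsc on $\RR^d$, equal to $+\infty$ outside $B$, and finite and
compatible on $\inte B$. Then
\begin{equation}
\Psi(x,h)=-\log\big(h-F(x)\big)-\log\big(1-\norm{x}^2\big)
\label{eq:barrier}
\end{equation}
is a $2$-barrier for $\epi F$.
\end{proposition}

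\begin{proof}
As $F$ is bounded below, both terms of $\Psi$ are bounded below near any boundary
point of $\epi F$, and at least one of them tends to $+\infty$ there.
Fix an interior point $(x,h)$ and a direction $(v,\eta)$. Let $e=\norm{v}_x$ be the
local norm for the barrier of $B$ in (F4), and put
\[
a=\frac{DF(x)[v]-\eta}{h-F(x)},\qquad c^2=\frac{D^2F(x)[v]}{h-F(x)},\qquad
s=\sqrt{a^2+c^2+e^2},\qquad u=|a|+e .
\]
By \eqref{eq:dikin}, \eqref{eq:compatible} and homogeneity in $v$, we have
$|D^3F(x)[v]|\le3e\,D^2F(x)[v]$. Differentiating in the direction $(v,\eta)$, we get
$D^2\Psi=s^2$, $|D\Psi|\le u\le\sqrt2\,s$ and
\[
|D^3\Psi|\le2|a|^3+3|a|c^2+3ec^2+2e^3=3s^2u-u^3=2s^3-(u-s)^2(u+2s)\le2s^3 .\qedhere
\]
\end{proof}

\subsection{Compatible matrix fractions}
\label{ss:fractions}

For a fixed $\varepsilon>0$, the quantity
$\tr\big(A^\top(AA^\top+\varepsilon I)^{-1}A\big)$ is a known smooth, nonconvex
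approximation of the rank of a matrix $A$ \cite{Zhao,HUL}. We let $\varepsilon$
depend on the point and vanish on the sphere. This makes the denominator a concave
function of the point, and the fraction becomes convex. The proof checks
\eqref{eq:compatible} by a decomposition into simple fractions along lines, a method
used in \cite{FS,HSF}.

\begin{proposition}
\label{pr:fraction}
Let $A:\RR^d\to\RR^{m\times n}$ and $C:\RR^d\to\RR^{m\times k}$ be affine maps, and
let $\lambda>0$ be such that
$\norm{A(v)-A(0)}_{\mathrm{op}}^2\le\lambda\norm{v}^2$ for all $v\in\RR^d$. Then
\begin{equation}
f(x)=\tr\Big(C(x)^\top\big(A(x)A(x)^\top+\lambda(1-\norm{x}^2)I\big)^{-1}C(x)\Big)
\label{eq:fraction}
\end{equation}
is nonnegative and compatible on $\inte B$.
\end{proposition}

\begin{proof}
The matrix inverted in \eqref{eq:fraction} is positive definite on $\inte B$, so $f$
is smooth and nonnegative there. Fix $x\in\inte B$ and $v$ with $x\pm v\in B$. Let
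$P(t)$ be this matrix at the point $x+tv$, and let $V=A(v)-A(0)$. The matrix
$\lambda\norm{v}^2I-VV^\top$ is positive semidefinite by assumption. Denoting by $W$
its symmetric square root, we have
\[
P(t)=P_0+tP_1-t^2W^2
\]
for some symmetric matrices $P_0$, $P_1$. Hence $P(t)$ is the Schur complement of
the lower right block in the affine pencil
\[
M(t)=\begin{pmatrix}P_0+tP_1&tW\\ tW&I\end{pmatrix}.
\]
For $|t|<1$, the matrix $P(t)$ is positive definite. Thus so is $M(t)$, and the upper
left block of $M(t)^{-1}$ is $P(t)^{-1}$. Therefore
\[
f(x+tv)=\tr\big(Y(t)^\top M(t)^{-1}Y(t)\big),\qquad
Y(t)=\begin{pmatrix}C(x+tv)\\0\end{pmatrix}.
\]
As $M(0)$ is positive definite, a congruence independent of $t$ turns $M(t)$ into a
diagonal matrix with entries $1-\mu_jt$. Positivity on $(-1,1)$ gives $|\mu_j|\le1$.
Since $Y$ is affine, $f(x+tv)$ is a finite sum of terms
\[
\frac{(a+bt)^2}{1-\mu t}=a^2(1-\mu t)+2a(b+\mu a)t+(b+\mu a)^2\frac{t^2}{1-\mu t},
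\qquad|\mu|\le1 .
\]
At $t=0$, such a term has second derivative $2(b+\mu a)^2$ and third derivative
$6\mu(b+\mu a)^2$. Summing gives $D^2f(x)[v]\ge0$ and \eqref{eq:compatible}.
Every direction can be scaled so that $x\pm v\in B$, hence $f$ is convex.
\end{proof}

\subsection{Extensions of the rank and of lower semicontinuous functions}
\label{ss:extensions}

\begin{theorem}
\label{th:extension}
Let $d\ge1$.
\begin{itemize}
\item[(i)] Let $A:\RR^d\to\RR^{m\times n}$ be linear, with
$\norm{A(x)}_{\mathrm{op}}\le\norm{x}$ for all $x$. Set $R_A=+\infty$ outside $B$ and
\begin{equation}
R_A(x)=\sum_{\sigma}\frac{\sigma^2}{\sigma^2+1-\norm{x}^2},\qquad x\in B,
\label{eq:RA}
\end{equation}
where $\sigma$ runs over the nonzero singular values of $A(x)$, with multiplicity.
Then $R_A$ is convex and lsc, $R_A(x)=\rank A(x)$ for $x\in S\cup\{0\}$, and
\eqref{eq:barrier} with $F=R_A$ is a $2$-barrier for $\epi R_A$.
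\item[(ii)] Every lsc function $f:S\to(-\infty,+\infty]$ is the restriction to $S$ of
a convex lsc function $F$, finite on $\inte B$ and infinite outside $B$, such that
\eqref{eq:barrier} is a $2$-barrier for $\epi F$.
\end{itemize}
\end{theorem}

The bound on $A$ in (i) can always be met by a rescaling, which does not change the
rank. The identity map of $\RR^{m\times n}$ gives the rank on the Frobenius sphere,
and $A(x)=\mathrm{diag}(x)$ gives $\ell_0$.

\begin{proof}
$\bullet$ Item (i). On $\inte B$, the function $R_A$ is \eqref{eq:fraction} with $C=A$
and $\lambda=1$, so it is compatible. The lsc hull of this restriction is convex,
is unchanged on $\inte B$, and is infinite outside $B$. By \cite[Theorem 7.5]{Roc},
its value at $x\in S$ is
\[
\lim_{t\uparrow1}R_A(tx)=\lim_{t\uparrow1}\sum_\sigma
\frac{t^2\sigma^2}{t^2\sigma^2+1-t^2}=\rank A(x)=R_A(x).
\]
This hull is therefore $R_A$. We have $R_A(0)=0$, and Proposition~\ref{pr:barrier}
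applies.

\medskip\noindent
$\bullet$ Item (ii), first step. Let $g:S\to(0,+\infty)$ be continuous, let
$\varepsilon>0$ and let $K\subset\inte B$ be compact. We construct a continuous
function $u:B\to[0,+\infty)$, compatible on $\inte B$, such that
\begin{equation}
g-\varepsilon<u<g\ \text{ on }S,\qquad\norm{u}_{C^3(K)}\le\varepsilon .
\label{eq:block}
\end{equation}
Put $\eta=\frac12\min\{\varepsilon,\min_Sg\}$. The Weierstrass theorem, applied to
$\sqrt{g-\eta}$, gives a polynomial $p$ with $|p^2-(g-\eta)|<\eta/2$ on $S$. Write
$p=\sum_{j=0}^N\gamma_jm_j$, where $m_0=1,m_1,\dots,m_N$ are all the monomials of
degree at most $\deg p$, ordered by degree. For $j\ge1$, we have
$m_j=x_{i(j)}m_{l(j)}$ with $l(j)<j$. Choose $\delta>0$ with $\delta^2(N+1)<\eta/2$.

We encode $p$ by a triangular linear system, a classical device (compare
\cite{Val}):
\[
z_0=\delta,\qquad z_j-x_{i(j)}z_{l(j)}=0\quad(1\le j\le N),\qquad
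z_{N+1}-\delta^{-1}\sum_{j=0}^N\gamma_jz_j=0 .
\]
This system reads $A(x)z=c$, where $c$ is a constant vector and $A(x)$ is affine in
$x$ and triangular with unit diagonal. Its solution is
$z=(\delta m_0,\dots,\delta m_N,p)$. Define
\[
u_\lambda(x)=c^\top\big(A(x)A(x)^\top+\lambda(1-\norm{x}^2)I\big)^{-1}c .
\]
Since $A(x)$ is invertible, $u_\lambda$ is continuous on $B$. On $S$, whatever
$\lambda>0$, it equals $\norm{A^{-1}c}^2=p^2+\delta^2\sum_jm_j^2$, which lies strictly
between $g-\varepsilon$ and $g$. For large $\lambda$, it is compatible by
Proposition~\ref{pr:fraction}. Finally,
\[
\lambda u_\lambda(x)=c^\top\big(\lambda^{-1}A(x)A(x)^\top+(1-\norm{x}^2)I\big)^{-1}c
\]
is a smooth function of $(x,\lambda^{-1})$ near $K\times\{0\}$, so that
$\norm{u_\lambda}_{C^3(K)}\to0$ as $\lambda\to+\infty$. We take $u=u_\lambda$ with
$\lambda$ large.

\medskip\noindent
$\bullet$ Item (ii), second step. The function $f$ is lsc on a compact set, hence
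bounded below. Adding a constant, we may suppose that $f\ge1$. The functions
\[
\varphi_j(x)=(1-2^{-j})\min\Big\{j,\ \inf_{w\in S}\big(f(w)+j\norm{x-w}\big)\Big\},
\qquad j\ge1,
\]
are continuous and positive on $S$, increase strictly with $j$, and converge
pointwise to $f$ because $f$ is lsc. Define $u_j$ inductively by the first step, with
\[
g=\varphi_j-\sum_{i<j}u_i,\qquad\varepsilon=2^{-j},\qquad K=(1-2^{-j})B .
\]
By \eqref{eq:block}, we have $\varphi_j-2^{-j}<\sum_{i\le j}u_i<\varphi_j$ on $S$. In
particular, the next function $g$ is positive, so that the induction can proceed.

Let $F=\sum_ju_j$ on $B$ and $F=+\infty$ elsewhere. Then $F=f$ on $S$. The terms are
nonnegative, continuous and convex on $B$, so $F$ is convex and lsc. The series
converges in $C^3$ on compact subsets of $\inte B$, so $F$ is finite and compatible
there. Proposition~\ref{pr:barrier} gives the barrier.
\end{proof}

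\section{Barrier parameters related to the $\ell_0$ pseudonorm}
\label{sec:l0}

\begin{definition}
A \emph{convex factor} of $\ell_0$ is a convex lsc function $F$ on $\RR^d$ such that
$F=\ell_0$ on $S\cup\{0\}$.
\end{definition}

Equivalently, $F(0)=0$ and $\ell_0(x)=F(x/\norm{x})$ for all $x\ne0$. The Capra
conjugate of $\ell_0$ is the Fenchel conjugate of $\ell_0+\delta_{S\cup\{0\}}$, where
$\delta_X$ is $0$ on $X$ and $+\infty$ elsewhere. The function produced in
\cite{CDL19} is thus
\[
\Lz=\big(\ell_0+\delta_{S\cup\{0\}}\big)^{\star\star},
\]
and the main theorem of that paper says that $\Lz$ is a convex factor. By
construction,
\begin{equation}
\Lz\text{ is the greatest convex lsc function that is at most }\ell_0
\text{ on }S\cup\{0\}.
\label{eq:greatest}
\end{equation}
In particular, $\dom\Lz=B$. The Cauchy--Schwarz inequality gives
$\norm{x}_1\le\sqrt{\ell_0(x)}\le\ell_0(x)$ on $S\cup\{0\}$, hence
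\begin{equation}
\Lz\ge\norm{\cdot}_1\quad\text{and}\quad\Lz\ge\norm{\cdot}_1^2 .
\label{eq:l1}
\end{equation}

Every convex factor satisfies $F\le\Lz\le\ell_0$ on $B$, and so provides lower bounds
for the minimization of $\ell_0$ over subsets of $B$. The least parameter that is
consistent with losing at most a factor $\alpha\ge1$ against $\Lz$ is
\[
\vartheta_d(\alpha)=\inf\big\{\vartheta(F):F\text{ is a convex factor of }\ell_0
\text{ and }F\ge\Lz/\alpha\text{ on }B\big\}.
\]
We denote by $R$ the function \eqref{eq:RA} for $A(x)=\mathrm{diag}(x)$, which is the
function displayed in the Introduction.

\begin{theorem}
\label{th:main}
Let $d\ge2$. The function $R$ is a convex factor of $\ell_0$, and
\begin{subequations}
\begin{align}
2\le\vartheta(F)&\le d+1&&\text{for every convex factor }F,\label{eq:range}\\
\vartheta(R)&=2,\label{eq:R}\\
\vartheta(\Lz)&=d+1,\label{eq:L}\\
\frac{d}{12\alpha}\le\vartheta_d(\alpha)&\le\frac{9d}{\alpha}
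&&\text{for every }\alpha\in[1,d].\label{eq:tradeoff}
\end{align}
\end{subequations}
Moreover, $\vartheta(F)=d+1$ for every convex factor such that
$F\ge\norm{\cdot}_1$ on $B$.
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_d$ be the canonical basis and let $F$ be a convex factor. By
convexity, $F\le d$ on $B$. Hence $F$ is continuous on $\inte B$, and $(0,1)$ is an
interior point of $\epi F$. Convexity and $F(0)=0$ also give
\begin{equation}
F(x)\ge\norm{x}\,F(x/\norm{x})\ge\norm{x}\qquad\text{when }\norm{x}\ge1 .
\label{eq:outside}
\end{equation}

\noindent
$\bullet$ Inequalities \eqref{eq:range}. The function $F$ is bounded below on $B$, so
\eqref{eq:outside} shows that $F-\norm{\cdot}$ is bounded below on $\RR^d$. Thus
$\epi F$ contains no line, and (F5) gives $\vartheta(F)\le d+1$.

Since $d\ge2$, the vector $e_1$ is a limit of points of $S$ at which $F=2$. So $F$ is
discontinuous at $e_1$, and $e_1\notin\inte\dom F$. As $0\in\inte\dom F$, it follows
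that $F(te_1)=+\infty$ for $t>1$. The planar section
$Q=\epi F\cap(\RR e_1\times\RR)$ therefore has the faces
\[
\{(e_1,1)\}\subsetneq\{e_1\}\times[1,+\infty)\subsetneq Q .
\]
By (F2) and Proposition~\ref{pr:chain}, we get $\vartheta(F)\ge\vartheta(Q)\ge2$.

\medskip\noindent
$\bullet$ Equality \eqref{eq:R}. Since
$\norm{\mathrm{diag}(x)}_{\mathrm{op}}\le\norm{x}$, Theorem~\ref{th:extension}(i) shows
that $R$ is a convex factor with $\vartheta(R)\le2$. The reverse inequality is in
\eqref{eq:range}.

\medskip\noindent
$\bullet$ Equality \eqref{eq:L} and the last assertion. Suppose that
$F\ge\norm{\cdot}_1$ on $B$, as is the case for $\Lz$ by \eqref{eq:l1}. The first
inequality in \eqref{eq:outside} extends this bound to $\RR^d$. Hence the sets
\[
E_j=\{(x,h)\in\epi F:h=x_1+\dots+x_j\},\qquad j=0,\dots,d,
\]
are faces of $\epi F$. A point of $E_j$ satisfies $\norm{x}_1\le x_1+\dots+x_j$, so
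that $x_i=0$ for $i>j$. The faces are therefore nested. We have $(0,0)\in E_0$,
$(e_j,1)\in E_j\setminus E_{j-1}$ and $(0,1)\notin E_d$, which gives
\[
\emptyset\ne E_0\subsetneq E_1\subsetneq\dots\subsetneq E_d\subsetneq\epi F .
\]
Proposition~\ref{pr:chain} yields $\vartheta(F)\ge d+1$, and \eqref{eq:range} yields
equality.

\medskip\noindent
$\bullet$ Lower bound in \eqref{eq:tradeoff}. Suppose that $F\ge\Lz/\alpha$ on $B$ and
that $\epi F$ has a $\nu$-barrier. The closed convex set $K=\{F\le1\}$ contains
$\pm e_1,\dots,\pm e_d$, and $K\subset B$ by \eqref{eq:outside}. It is the section of
$\epi F$ at height $1$, so it has a $\nu$-barrier by (F2). Then
\begin{align*}
\alpha&\ge\sup_{x\in K}\Lz(x)\ge\max_{x\in K}\norm{x}_1^2
&&\text{(by the assumption on $F$ and \eqref{eq:l1})}\\
&\ge\frac{d}{4(1+\sqrt\nu)^2}&&\text{(by Proposition~\ref{pr:cross})}\\
&\ge\frac{d}{12\nu}&&\text{(as $\nu\ge2$ by \eqref{eq:range}).}
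\end{align*}

\noindent
$\bullet$ Upper bound in \eqref{eq:tradeoff}. We combine $R$, which has the right
values on the sphere, with a block version of $\Lz$, which is large enough inside the
ball. Let $m=\lfloor\alpha\rfloor$ and $q=\lceil d/m\rceil$. Split $\{1,\dots,d\}$
into nonempty blocks $J_1,\dots,J_q$ of size at most $m$. Write $x_J$ for the vector
$x$ with its components outside $J$ set to zero, and put
\[
N(x)=\big(\norm{x_{J_1}},\dots,\norm{x_{J_q}}\big)\in\RR^q,
\qquad\text{so that }\norm{N(x)}=\norm{x}.
\]
Let $\Lambda$ be the function $\Lz$ of the space $\RR^q$, and define
\[
G=\max\{R,\ \Lambda\circ N\}.
\]

First, $G$ is a convex factor. By \eqref{eq:greatest}, the convex function $\Lambda$
is even in each variable, hence nondecreasing in each variable on $\RR_+^q$. So
$\Lambda\circ N$ is convex and lsc. On $S\cup\{0\}$, we have
$\Lambda(N(x))\le\ell_0(N(x))\le\ell_0(x)=R(x)$.

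Second, $G\ge\Lz/\alpha$. Given $x$, choose unit vectors $u_j$ supported in $J_j$ with
$x_{J_j}=\norm{x_{J_j}}u_j$. The map $Ur=\sum_jr_ju_j$ is a linear isometry from
$\RR^q$ into $\RR^d$, and $\ell_0(Ur)\le m\,\ell_0(r)$. Thus $\frac1m\Lz\circ U$ is a
convex lsc function that is at most $\ell_0$ at the origin and on the unit sphere of
$\RR^q$. By \eqref{eq:greatest}, it is at most $\Lambda$. At $r=N(x)$, this gives
$\Lz(x)\le m\Lambda(N(x))\le\alpha G(x)$.

Third, we bound $\vartheta(G)$. By the monotonicity of $\Lambda$, the set $\epi G$ is
the projection on the variables $(x,h)$ of
\[
Q=\big\{(x,h,r):(x,h)\in\epi R,\ \ (r,h)\in\epi\Lambda,\ \
\norm{x_{J_j}}\le r_j\text{ for }j=1,\dots,q\big\}.
\]
On $Q$, we have $\norm{x}\le1$, $\norm{r}\le1$ and $h\ge0$. So $Q$ contains no line and
the fibers of the projection are bounded. The point given by $x=0$, $h=q+1$ and
$r_j=1/(2\sqrt q)$ is interior to all the constraints. Using \eqref{eq:R} and
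(F2)--(F5), we obtain
\[
\vartheta(G)\le\vartheta(Q)\le2+(q+1)+2q=3q+3 .
\]
As $d/\alpha\ge1$, it remains to check that $q\le2d/\alpha$. If $m=d$, then $q=1$ and
$\alpha=d$. Otherwise $d\ge m+1$, and
\[
q\le\frac{d+m-1}{m}\le\frac{2d}{m+1}\le\frac{2d}{\alpha},
\]
where the middle inequality is equivalent to $(m-1)(d-m-1)\ge0$.
\end{proof}

By (F3), these lower bounds cannot be avoided by writing the epigraph as the
projection, with bounded fibers, of a line-free closed convex set in more variables.

The level sets of $\ell_0$ show the same contrast. Let $\Sigma_k$ be the set of unit
vectors with at most $k$ nonzero components. Its convex hull $B_k$ is the unit ball of
the $k$-support norm, and it is shown in \cite{CDL19} that $B_k\cap S=\Sigma_k$.

\begin{corollary}
Let $1\le k\le d-1$. Then $\vartheta(B_k)=d$, whereas the compact convex set
$C_k=\{R\le k\}$ satisfies $C_k\cap S=\Sigma_k$ and $\vartheta(C_k)\le2$.
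\end{corollary}

\begin{proof}
The set $C_k$ is the section of $\epi R$ at height $k>R(0)$, so the claims about it
follow from Theorem~\ref{th:main} and (F2).

On $\Sigma_k$, we have $\sum_ix_i\le\sqrt k$, with equality exactly at the vectors with
$k$ components equal to $1/\sqrt k$. The convex hull of these vectors is thus a face of
$B_k$. It is a scaled hypersimplex (such faces are studied in \cite{CDDP}), a polytope
of dimension $d-1$. It contains nested faces of dimensions $0,1,\dots,d-1$, which are
proper faces of $B_k$. Proposition~\ref{pr:chain} gives $\vartheta(B_k)\ge d$, and (F5)
gives equality.
\end{proof}

\section{Conclusion}

For $d\ge2$, the barrier parameters of the convex factors of $\ell_0$ lie between $2$
and $d+1$. The factor given by the Capra conjugacy attains the upper value, and the
explicit function $R$ attains the lower one. Agreement with a given function on the
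Euclidean sphere is inexpensive in this sense, since the parameter $2$ suffices for
every lsc function with values in $(-\infty,+\infty]$. What costs is accuracy inside
the ball: staying within a factor $\alpha\in[1,d]$ of $\Lz$ takes a parameter of order
$d/\alpha$.

These results have limits. They concern the Euclidean norm only. The constants in
\eqref{eq:tradeoff} do not match, and we have not determined the corresponding tradeoff
for the rank. We do not claim that the series in Theorem~\ref{th:extension}(ii) can be
evaluated efficiently. Finally, our lower bounds apply to barrier parameters, and not
to the running time of arbitrary algorithms.

\appendix
\section{Appendix}
\label{app}

\subsection{Background inequality on barriers}

Both lower bounds use the following standard consequence of (F1).

\begin{lemma}
\label{le:basic}
Let $\Phi$ be a $\nu$-barrier for $Q$, with $\nu>0$, and let $\kappa=(1+\sqrt\nu)^2$.
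Then
\begin{equation}
\norm{z-x}_x+\ps{\nabla\Phi(x)}{z-x}\le\kappa,\qquad
\forall x\in\inte Q,\ \forall z\in Q .
\label{eq:basic}
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi(t)=\Phi(x+t(z-x))$ and $r=\norm{z-x}_x$. For $0<t<1$,
\begin{align*}
\frac{\nu}{1-t}&\ge\phi'(t)&&\text{(by \eqref{eq:semi} at $x+t(z-x)$)}\\
&\ge\phi'(0)+\int_0^t\frac{r^2\,ds}{(1+rs)^2}&&\text{(by \eqref{eq:hess})}\\
&=\phi'(0)+r-\frac{r}{1+rt}\ \ge\ \phi'(0)+r-\frac1t .
\end{align*}
The choice $t=1/(1+\sqrt\nu)$ gives \eqref{eq:basic}.
\end{proof}

\subsection{Properties of sets with a chain of faces}

A \emph{face} of a convex set $Q$ is a convex subset that contains both ends of any
segment of $Q$ whose relative interior it meets. The next proof adapts the argument of
Nesterov and Nemirovski for polyhedral corners; see \cite[\S2.3]{NN94} and
\cite[Theorem 5.4.1]{Nes18}.

\begin{proposition}
\label{pr:chain}
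If a closed convex set $Q$ with nonempty interior has nonempty faces
$E_0\subsetneq E_1\subsetneq\dots\subsetneq E_m=Q$, with $m\ge1$, then
$\vartheta(Q)\ge m$.
\end{proposition}

\begin{proof}
Let $\Phi$ be a $\nu$-barrier for $Q$, and fix $\beta>1$ and $T>0$. Choose $a\in E_0$
and $z_j\in E_j\setminus E_{j-1}$ for $j=1,\dots,m$, with $z_m\in\inte Q$. For positive
numbers $\varepsilon_j\le1/(m(1+T))$, put
\[
p_j=\varepsilon_j(z_j-a),\qquad w_j=a+\sum_{i<j}p_i,\qquad
b_j=w_j-(\beta-1)p_j,\qquad x=a+\sum_{i=1}^mp_i .
\]
By convexity, $w_j\in E_{j-1}$, $x\in\inte Q$ and $x+Tp_j\in Q$.

We claim that $b_j\notin Q$. With $\eta=(\beta-1)\varepsilon_j$, we have
\[
\frac{b_j+\eta z_j}{1+\eta}=\frac{w_j+\eta a}{1+\eta}\in E_{j-1},
\]
so that $b_j\in Q$ would put $z_j$ in the face $E_{j-1}$.

The point $b_j$ depends only on $\varepsilon_1,\dots,\varepsilon_j$, and $Q$ is closed.
We may therefore choose $\varepsilon_1,\varepsilon_2,\dots$ in turn so that
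$\norm{p_i}<\mathrm{dist}(b_j,Q)/m$ for all $j<i$. Then
$x-\beta p_j=b_j+\sum_{i>j}p_i\notin Q$, and \eqref{eq:dikin} gives
$\norm{p_j}_x\ge1/\beta$. Using \eqref{eq:semi} with $z=a$, then \eqref{eq:basic} with
$z=x+Tp_j$, we get
\[
\nu\ge-\sum_{j=1}^m\ps{\nabla\Phi(x)}{p_j}
\ge\sum_{j=1}^m\Big(\norm{p_j}_x-\frac\kappa T\Big)
\ge m\Big(\frac1\beta-\frac\kappa T\Big).
\]
It remains to let $\beta\downarrow1$ and $T\to+\infty$.
\end{proof}

\subsection{Properties of sets that contain the cross-polytope}

The idea of averaging a barrier over sign vectors comes from Bubeck, Cohen, Lee and Li
\cite[Lemma 11]{BCLL}. They apply it to $\ell_p$ balls with $p>2$, and pass to $p<2$ by
duality \cite[Remark 3]{BCLL}. In the variant below, a minimization over a scale
variable replaces duality and gives an explicit constant.

\begin{proposition}
\label{pr:cross}
Let $K\subset\RR^d$ be a compact convex set that contains $\pm e_1,\dots,\pm e_d$ and
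has a $\nu$-barrier. Then
\[
\max_{x\in K}\norm{x}_1^2\ge\frac{d}{4(1+\sqrt\nu)^2}.
\]
\end{proposition}

\begin{proof}
Let $\Phi$ be the barrier, $\kappa=(1+\sqrt\nu)^2$ and $\rho=\max_K\norm{\cdot}_1$.
Averaging \eqref{eq:basic} over $z=e_i$ and $z=-e_i$, and using the triangle inequality
for $\norm{\cdot}_x$, we obtain
\begin{equation}
\norm{e_i}_x\le\kappa+\ps{\nabla\Phi(x)}{x},\qquad\forall x\in\inte K .
\label{eq:ei}
\end{equation}

\noindent
$\bullet$ We define an auxiliary function on $\RR^d$. For $z\in\RR^d$ and $t>0$ such
that $x=z/t\in\inte K$, let
\[
H(z,t)=\Phi(z/t)-\kappa\log t+t .
\]
Since $|\ps{\nabla\Phi(x)}{x}|\le\sqrt\nu\,\norm{x}_x$, differentiation gives
\[
\partial_tH=1-\frac{\kappa+\ps{\nabla\Phi(x)}{x}}{t},\qquad
\partial_t^2H=\frac{\norm{x}_x^2+2\ps{\nabla\Phi(x)}{x}+\kappa}{t^2}
\ge\frac{\kappa-\nu}{t^2}>0 .
\]
As $K$ is compact and $0\in\inte K$, the admissible values of $t$ form an open
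half-line for each $z$. The function $H(z,\cdot)$ tends to $+\infty$ at both of its
ends. At the lower end, this is due to $\Phi$ if $z\ne0$, and to $-\kappa\log t$ if
$z=0$. So $H(z,\cdot)$ has a unique minimizer $t(z)$, which is of class $C^2$ by the
implicit function theorem. We set $\psi(z)=H(z,t(z))$.

\medskip\noindent
$\bullet$ We estimate the derivatives of $\psi$. With $t=t(z)$ and $x=z/t$, the
optimality condition gives
\[
t=\kappa+\ps{\nabla\Phi(x)}{x},\qquad\nabla\psi(z)=\nabla\Phi(x)/t .
\]
Near $z$, the function $\psi$ lies below $H(\cdot,t)$, with equality at $z$. Together
with \eqref{eq:ei}, this yields
\begin{equation}
\partial_i^2\psi(z)\le\norm{e_i}_x^2/t^2\le1 .
\label{eq:second}
\end{equation}
Since $z/t\in K$, we also have
\begin{equation}
\ps{\nabla\psi(z)}{z}=\ps{\nabla\Phi(x)}{x}=t-\kappa\ge\norm{z}_1/\rho-\kappa .
\label{eq:first}
\end{equation}

\noindent
$\bullet$ We average over $z\in\{-a,a\}^d$, where $a>0$. By \eqref{eq:second}, the
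derivative $\partial_i\psi$ increases by at most $2a$ when $z_i$ passes from $-a$ to
$a$. Pairing the points that differ only in their $i$th component, we see that the
average of $z_i\,\partial_i\psi(z)$ is at most $a^2$. Summing over $i$ and using
\eqref{eq:first}, we get
\[
da/\rho-\kappa\le da^2 .
\]
For $a=1/(2\rho)$, this reads $\rho^2\ge d/(4\kappa)$.
\end{proof}

\end{document}
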